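\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{as}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Hs}{\mathbb{H}^s}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Op}{\operatorname{Op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\begin{document}

\title[Identification of demand with a location-scale index]{Identification of Demand with a Location-Scale Index: A Short Proof}
\author{Claude}
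\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the solvability theorem by which Borusyak, Chen, Hull, and Lei pass from completeness to faithfulness, and hence to identification of price counterfactuals, when the demand index follows a location-scale model. The theorem says that every smooth function of the product characteristics is the conditional mean of some function of the index. We give a short proof under the same assumptions. The fundamental theorem of calculus writes the effect of heteroskedasticity as an integral of truncated convolutions, and Plancherel's theorem bounds each of them. This replaces the frequency-domain kernel estimates of the original argument. The proof also gives the integrability needed to apply completeness, and it finds the exact range of the conditional expectation operator on square-integrable functions.
\end{abstract}

\maketitle

\section{Introduction}

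Demand for differentiated products is usually identified from market-level data with two kinds of instruments: cost shifters and exogenous product characteristics \citep{bh14}. \citet{bchl}, henceforth BCHL, show that price counterfactuals can be identified even when characteristics are endogenous. Their argument combines recentered instruments \citep{bh23} with a condition they call \emph{faithfulness}. Identification follows from faithfulness in a few lines. The work lies in deriving faithfulness from the familiar completeness condition of \citet{np03}.

How hard must that derivation be? To obtain it with a continuous demand index $\delta$ and no restriction on pricing, BCHL consider the model
\begin{equation}\label{eq:model}
a(\delta)=b(X)+\Sigma(X)\epsilon,\qquad \epsilon\indep X,
\end{equation}
where $X$ collects product characteristics. Their main theorem (Theorem A.1) states that, if $\Sigma$ is nearly constant, the equation
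\begin{equation}\label{eq:goal}
\E[u(\delta)\mid X]=k(X)
\end{equation}
has a solution $u$ for every sufficiently smooth $k$. Their proof, the only one we know of, uses a second theorem and more than a dozen lemmas. It measures a function by a weighted supremum of its Fourier transform. The error caused by heteroskedasticity must then be bounded frequency by frequency, through a second Fourier transform, a decay estimate for the resulting kernel, and a weighted integral test. A further group of lemmas shows that the smoothness class is closed under inversion and composition.

We show that neither part is needed. We keep BCHL's plan of separating the linear part of $k$, changing variables, and perturbing the constant-scale case by a geometric series. But we look for a square-integrable solution. Intuitively, a variable scale is built up from increments, each of which acts as a convolution on one orthant and as zero elsewhere. In mean square, restricting to an orthant costs nothing, and a convolution is bounded by the supremum of its Fourier multiplier. The total error is therefore at most the total size of the increments, which is small by assumption. Because this bound holds in an ordinary Sobolev space, the change of variables needs only the chain rule.

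Our argument draws on two literatures. The first concerns integral equations in identification. \citet{dh11} gives primitive conditions for completeness, which is uniqueness in equations such as \eqref{eq:goal}, and \citet{mgt18} obtain existence from a condition on singular values. With constant scale, \eqref{eq:goal} is a deconvolution problem with ordinary smooth errors in the sense of \citet{fan91}. The second concerns $L^2$ bounds for pseudo-differential operators, where bounds through mixed derivatives appear in \citet{cordes75} and \citet{hwang87}. Our Lemma~\ref{lem:average} is a version of a known device from that literature: freeze the spatial variable and apply Plancherel's theorem. The closest form we know is the proof of Theorem 3.1 in \citet{rt08}. Our contribution is to reduce BCHL's theorem to this device, which we prove in full.

Section~\ref{sec:theory} states and proves the theorem. Section~\ref{sec:faith} deduces faithfulness and identification, and Section~\ref{sec:conclusion} concludes. BCHL describe their smoothness class in two inequivalent ways. The main text uses their formal definition, and Appendix~\ref{app} proves the theorem under the other description as well.

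\section{Theory}\label{sec:theory}

\subsection{Setup}

Let $\delta$, $X$, and $\epsilon$ take values in $\R^J$. Fix an integer $s>J+1$ and set $M=J+2s+1$. Write $\jb{x}=(1+|x|^2)^{1/2}$ and $\hat f(\omega)=\int e^{-i\omega\cdot x}f(x)\,dx$, and give matrices the operator norm.

Let $\Hs$ be the $L^2$ Sobolev space with norm $\|f\|_{\Hs}=\sum_{|\alpha|\le s}\|D^\alpha f\|_2$, which is equivalent to $\|\jb{\omega}^s\hat f\|_2$. Since $s>J/2$, this norm dominates $\|\hat f\|_1$ up to a constant, and we take elements of $\Hs$ to be continuous. For integers $r\ge 2s$, BCHL's smoothness class is
\begin{equation}\label{eq:K}
\K^r=\bigl\{x\mapsto Lx+k_0(x):\ L\in\R^{J\times J},\ \jb{\omega}^r\hat k_0(\omega)\in L^\infty\bigr\}.
\end{equation}
Each such $k_0$ lies in $\Hs$ and, by Fourier inversion, has bounded continuous derivatives of orders $0$ through $r-J-1$.

The following is Assumption A.7 of BCHL. In their notation, $\varphi=\hat q$.

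\begin{as}\label{as:ls}
\leavevmode
\begin{enumerate}
\item Equation \eqref{eq:model} holds, where $a,b$ are measurable bijections of $\R^J$ and each $\Sigma(x)$ is symmetric and positive semidefinite.
\item The vector $\epsilon$ has a density, and for some $0<C_-<C_+<\infty$ its characteristic function $\varphi(\omega)=\E[e^{i\omega\cdot\epsilon}]$ satisfies
\[
|\varphi(\omega)|\ge C_-\jb{\omega}^{-s},\qquad |D^\alpha\varphi(\omega)|\le C_+\jb{\omega}^{-s-|\alpha|}\quad(|\alpha|\le M).
\]
\item For some symmetric $\Sigma_0$, some $\psi\in(0,\lambda_{\min}(\Sigma_0)/2)$, and all $|\gamma|\le M$,
\begin{equation}\label{eq:small}
\sup_x\|D^\gamma(\Sigma-\Sigma_0)(x)\|+\int\|D^\gamma(\Sigma-\Sigma_0)(x)\|\,dx\le\psi.
\end{equation}
\item $b\in\K^M$ and $\sup_x\|(Db(x))^{-1}\|<\infty$.
\end{enumerate}
\end{as}

Let $\Lambda$ be a common bound for $(Db)^{-1}$ and for the derivatives of $b$ of orders $1$ through $s+J$. It can be taken finite because $s+J\le M-J-1$. Throughout, $C$ denotes a constant that depends only on $(J,s,C_\pm,\lambda_{\min}(\Sigma_0),\Lambda)$, while $c$ may depend on the whole model and on $k$. Both may change from line to line.

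\begin{theorem}\label{thm:main}
There is $\psi^*=\psi^*(J,s,C_\pm,\lambda_{\min}(\Sigma_0),\Lambda)>0$ with the following property. If Assumption~\ref{as:ls} holds with $\psi<\psi^*$, then for every $k\in\K^{2s}$ there is a Borel function $u:\R^J\to\R^J$ such that, almost surely,
\[
\E[u(\delta)\mid X]=k(X)\qquad\text{and}\qquad \E[\,|u(\delta)|\mid X]\le c\,(1+|k(X)|).
\]
\end{theorem}

\noindent The first conclusion is Theorem A.1 of BCHL.\footnote{Their threshold depends on the same quantities, except that $\Lambda$ is replaced by two norms of $Db$ and $Db^{-1}$ that control it. Like them, we place no restriction on the distribution of $X$ or on the mean of $\epsilon$.} The second is an addition that we use in Section~\ref{sec:faith}.

\subsection{A starting point: constant scale}

Suppose for now that $a$ and $b$ are the identity. We must then invert
\[
(\cT u)(x)=\E[u(x+\Sigma(x)\epsilon)]=\int u(t)\,q_x(t)\,dt,
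\]
where $q_x$ is the density of $x+\Sigma(x)\epsilon$. Since $\varphi\in L^2$ and $\lambda_{\min}(\Sigma(x))\ge\lambda_{\min}(\Sigma_0)/2$, the norms $\|q_x\|_2$ are bounded. For $u\in L^2$ and every $x$, the Cauchy--Schwarz inequality and Parseval's identity give
\begin{equation}\label{eq:T}
(\cT|u|)(x)\le c\|u\|_2,\qquad (\cT u)(x)=(2\pi)^{-J}\int e^{i\omega\cdot x}\varphi(\Sigma(x)\omega)\hat u(\omega)\,d\omega.
\end{equation}

Define $\cR$ by $\widehat{\cR f}(\omega)=\hat f(\omega)/\varphi(\Sigma_0\omega)$. Because $|\varphi(\Sigma_0\omega)|$ is comparable to $\jb{\omega}^{-s}$, this is a bijection from $\Hs$ onto $L^2$. If $\Sigma\equiv\Sigma_0$, then $u=\cR f$ solves $\cT u=f$. In general, \eqref{eq:T} gives
\begin{equation}\label{eq:TR}
\cT\cR f=f+\Op(m)f,\qquad m(x,\omega)=\frac{\varphi(\Sigma(x)\omega)}{\varphi(\Sigma_0\omega)}-1,
\end{equation}
where we write
\[
\Op(g)f(x)=(2\pi)^{-J}\int e^{i\omega\cdot x}g(x,\omega)\hat f(\omega)\,d\omega.
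\]
It remains to show that $\Op(m)$ is small on $\Hs$.

\subsection{Variable scale as an integral of convolutions}

The following lemma is the only operator estimate that we need.

\begin{lemma}\label{lem:average}
Suppose that, for all $|\alpha|\le J$, the derivative $D_x^\alpha g$ is continuous and satisfies $|D_x^\alpha g(x,\omega)|\le\rho(x)$, where $\rho$ is bounded and integrable. Then
\[
\|\Op(g)f\|_2\le\|\rho\|_1\|f\|_2\qquad\text{for all }f\in C_c^\infty(\R^J).
\]
\end{lemma}

\begin{proof}
Each $g(\cdot,\omega)$ is integrable and Lipschitz, so it vanishes at infinity. Integrate $g'=\partial_{x_1}\cdots\partial_{x_J}g$ over the box $\prod_j[-n,x_j]$ and let $n\to\infty$. Every corner other than $x$ goes to infinity, which leaves $g(x,\omega)=\int\mathbf 1\{y\le x\}\,g'(y,\omega)\,dy$, with $y\le x$ read coordinatewise. By Fubini's theorem,
\[
\Op(g)f(x)=\int\mathbf 1\{y\le x\}\,f_y(x)\,dy,\qquad\text{where }\hat f_y(\omega)=g'(y,\omega)\hat f(\omega).
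\]
Plancherel's theorem gives $\|f_y\|_2\le\rho(y)\|f\|_2$. Minkowski's integral inequality completes the proof.
\end{proof}

\begin{prop}\label{prop:iso}
Let Assumption~\ref{as:ls}(2) hold, and let the symmetric matrix function $\Sigma\in C^{s+J}$ satisfy \eqref{eq:small} for $|\gamma|\le s+J$. If $\psi$ is below a positive threshold that depends only on $(J,s,C_\pm,\lambda_{\min}(\Sigma_0))$, then $\cT$ is a bijection from $L^2$ onto $\Hs$.
\end{prop}

\begin{proof}
Take $\psi<\min\{1,\lambda_{\min}(\Sigma_0)/2\}$. No constant in this proof involves $\Lambda$.

\step{Step 1: bound $m$.} Write $m(x,\omega)=F(A(x),\Sigma_0\omega)$, where
\[
A(x)=\Sigma(x)\Sigma_0^{-1},\qquad F(A,\eta)=\frac{\varphi(A\eta)}{\varphi(\eta)}-1.
\]
The matrices $A(x)$ lie in the ball $\|A-I\|\le1/2$, on which $\jb{A\eta}\ge\jb{\eta}/2$. A derivative of $F$ of order $1\le n\le s+J$ in the entries of $A$ has the form
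\begin{equation}\label{eq:DF}
\eta^\nu\cdot(D^{\nu'}\varphi)(A\eta)\cdot\frac1{\varphi(\eta)},\qquad|\nu|=|\nu'|=n.
\end{equation}
The three factors are at most $\jb{\eta}^n$, $C\jb{\eta}^{-s-n}$, and $C\jb{\eta}^s$ in modulus, so the product is bounded by $C$. Since $F(I,\eta)=0$, the mean value inequality gives $|m(x,\omega)|\le C\|A(x)-I\|$. By the chain rule, each $x$-derivative of $m$ of order $1$ through $s+J$ is a finite sum of terms \eqref{eq:DF}, each multiplied by one or more derivatives of entries of $A(x)$. We keep one of these last factors and bound the others by $C$. Thus, for $|\alpha|\le s+J$,
\begin{equation}\label{eq:m}
|D_x^\alpha m(x,\omega)|\le\rho(x)\equiv C\sum_{|\gamma|\le s+J}\|D^\gamma(\Sigma-\Sigma_0)(x)\|.
\end{equation}
By \eqref{eq:small}, $\rho$ is bounded and $\|\rho\|_1\le C\psi$.

\step{Step 2: invert.} For $f\in C_c^\infty$ and $|\alpha|\le s$, the product rule gives
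\begin{equation}\label{eq:leibniz}
D^\alpha\Op(m)f=\sum_{\gamma\le\alpha}\binom\alpha\gamma\Op(D_x^\gamma m)\,D^{\alpha-\gamma}f.
\end{equation}
By \eqref{eq:m}, Lemma~\ref{lem:average} applies to every term, so $\|\Op(m)f\|_{\Hs}\le C\psi\|f\|_{\Hs}$. This extends to all $f\in\Hs$ by density, since $f_n\to f$ in $\Hs$ implies $\hat f_n\to\hat f$ in $L^1$ and hence $\Op(m)f_n\to\Op(m)f$ uniformly. If $C\psi\le1/2$, the geometric series inverts $\Id+\Op(m)$ on $\Hs$. By \eqref{eq:TR}, $\cT=(\Id+\Op(m))\cR^{-1}$ is then a composition of two bijections.
\end{proof}

\subsection{Solvability in the general model}

We now restore $a$, $b$, and the linear part of $k$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $b(x)=Bx+b_0(x)$ and $k(x)=Lx+k_0(x)$ as in \eqref{eq:K}.

\step{Step 1: remove the linear part.} The matrix $B$ is invertible, because $b$ is onto and $b_0$ is bounded. The mean $\mu=\E[\epsilon]$ exists, because $\varphi$ is twice differentiable. Let $\ell(t)=LB^{-1}(t-\Sigma_0\mu)$. Then
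\[
\E[\ell(b(x)+\Sigma(x)\epsilon)]=k(x)-k_1(x),\qquad k_1=k_0-LB^{-1}\bigl(b_0+(\Sigma-\Sigma_0)\mu\bigr).
\]
Here $k_1\in\Hs$, since \eqref{eq:small} puts $\Sigma-\Sigma_0$ and its derivatives in $L^1\cap L^\infty\subset L^2$. As $b_0$, $k_0$, and $\Sigma$ are bounded, we also have $\E|\ell(b(x)+\Sigma(x)\epsilon)|\le c(1+|k(x)|)$.

\step{Step 2: change variables.} By the inverse function theorem, $b^{-1}\in C^{s+J}$ and $D(g\circ b^{-1})=(Dg\,(Db)^{-1})\circ b^{-1}$. The derivatives of $(Db)^{-1}$ through order $s+J-1$ are bounded by $C$, because $\partial_j(Db)^{-1}=-(Db)^{-1}(\partial_jDb)(Db)^{-1}$. Iterating the chain rule therefore gives
\begin{equation}\label{eq:chain}
|D^\alpha(g\circ b^{-1})|\le C\sum_{1\le|\gamma|\le|\alpha|}|D^\gamma g|\circ b^{-1},\qquad1\le|\alpha|\le s+J,
\end{equation}
for $g\in C^{|\alpha|}$. Since $|\det Db|\le C$, composition with $b^{-1}$ enlarges $L^1$ and $L^2$ norms by at most a factor $C$. Hence $k_1\circ b^{-1}\in\Hs$ (note that $k_1\in C^s$), and $\Sigma\circ b^{-1}$ satisfies \eqref{eq:small} for $|\gamma|\le s+J$ with $C\psi$ in place of $\psi$.

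\step{Step 3: solve.} Choose $\psi^*$ so that $C\psi^*$ is below the threshold of Proposition~\ref{prop:iso}. Apply that proposition, with scale $\Sigma\circ b^{-1}$, to each coordinate of $k_1\circ b^{-1}$, and take real parts. This gives a Borel $v\in L^2$ with $\E[v(b(x)+\Sigma(x)\epsilon)]=k_1(x)$. The equality holds for every $x$, because both sides are continuous. Then $u=(\ell+v)\circ a$ solves \eqref{eq:goal}, and the bound on $\E[|u(\delta)|\mid X]$ follows from Step 1 and \eqref{eq:T}.
\end{proof}

\section{From completeness to faithfulness and identification}\label{sec:faith}

We now derive the economic conclusion, which is Proposition 7 of BCHL. The two short arguments below are theirs, with integrability and the mean of $\epsilon$ made explicit. Market shares are $S=\sigma(\delta,P)$, where $P$ is the price vector. The researcher observes $(S,P,X)$ and price instruments $Z$. Any other characteristics are conditioned on.

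\begin{as}\label{as:demand}
\emph{(i)} $\delta=\sigma^{-1}(S,P)$ for a measurable $\sigma^{-1}$. \emph{(ii)} $Z\indep\delta\mid X$. \emph{(iii)} If $G(\delta,P)$ is integrable and $\E[G(\delta,P)\mid X,Z]=0$, then $G(\delta,P)=0$ almost surely.
\end{as}

\noindent In this section Assumptions~\ref{as:ls} and~\ref{as:demand} hold with $\psi<\psi^*$, and $\mathcal K$ is either $\K^{2s}$ or its subset $\K^M$.

\subsection{Why does completeness imply faithfulness?}

Faithfulness requires that a function whose conditional mean does not respond to the instruments cannot depend on prices.

\begin{prop}\label{prop:faith}
If $H(\delta,P)$ is integrable and $\E[H(\delta,P)\mid X,Z]=k(X)$ for some $k\in\mathcal K$, then $H(\delta,P)=u(\delta)$ almost surely for some Borel $u$.
\end{prop}

\begin{proof}
Take $u$ from Theorem~\ref{thm:main}. As a conditional mean, $k(X)$ is integrable, so the theorem's bound makes $u(\delta)$ integrable. By Assumption~\ref{as:demand}\emph{(ii)}, $\E[H(\delta,P)-u(\delta)\mid X,Z]=0$. Now apply Assumption~\ref{as:demand}\emph{(iii)}.
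\end{proof}

\subsection{Why does faithfulness identify price counterfactuals?}

Let $\Theta_I$ contain every $\R^J$-valued $h$ such that $h(S,P)$ is integrable, $\E[h(S,P)\mid X,Z]=k(X)$ for some $k\in\mathcal K$, and $S=h^{-1}(h(S,P),P)$ almost surely for some map $h^{-1}$. This set depends only on the distribution of observables.

\begin{prop}\label{prop:id}
If $a(\delta)$ is integrable, then $\Theta_I$ is nonempty.\footnote{BCHL use the same integrability when they place $a\circ\sigma^{-1}$ in their identified set.} Each $h\in\Theta_I$ identifies price counterfactuals: there is a probability-one set of values of $(S,P,\delta)$ in which any two points $(w,p,d)$ and $(w',p',d)$ satisfy
\[
\sigma(d,p')=h^{-1}(h(w,p),p').
\]
\end{prop}

\begin{proof}
The function $a\circ\sigma^{-1}-\Sigma_0\mu$ is invertible in shares and has conditional mean $b+(\Sigma-\Sigma_0)\mu$. This mean lies in $\K^M$, because integrable derivatives through order $M$ make the Fourier transform of $\Sigma-\Sigma_0$ of order $\jb{\omega}^{-M}$. So $\Theta_I$ is nonempty.

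For any $h\in\Theta_I$, Proposition~\ref{prop:faith} applied to $H(d,p)=h(\sigma(d,p),p)$ gives $h(S,P)=u(\delta)$ almost surely. On a probability-one set we thus have $h(w,p)=u(d)=h(w',p')$, and so $h^{-1}(h(w,p),p')=w'=\sigma(d,p')$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

BCHL's solvability theorem follows from Plancherel's theorem, elementary calculus, and a geometric series. The proof also shows how much smoothness the problem requires: when $a$ and $b$ are the identity, $\cT u=k$ has a square-integrable solution exactly when $k\in\Hs$. As in BCHL, the argument needs limited heteroskedasticity and excludes Gaussian errors. We have not tried to relax either restriction.

\appendix
\numberwithin{prop}{section}
\numberwithin{equation}{section}

\section{Statement and Proof under Bounded Derivatives}\label{app}

BCHL define $\K^r$ by \eqref{eq:K}, but their norm and their composition lemmas treat the remainder $k_0$ as a function with bounded derivatives of orders $0$ through $r$. The two classes differ: a remainder such as $\sin x_1$ is allowed only in the second. The following result covers the second class. Its proof adds a weight to that of Proposition~\ref{prop:iso} and then uses a standard localization \citep[compare][Chapter VI]{stein93}.

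\begin{prop}\label{prop:bounded}
Theorem~\ref{thm:main} remains true if Assumption~\ref{as:ls}(4) is replaced by $b\in C^{s+J}$ with $\Lambda<\infty$, and $k$ is any $C^s$ function whose derivatives of orders $1$ through $s$ are bounded.
\end{prop}

\begin{proof}
By \eqref{eq:chain}, composition with $b^{-1}$ preserves the condition on $k$. As in Step 2 of the proof of Theorem~\ref{thm:main}, we may therefore take $a$ and $b$ to be the identity and assume \eqref{eq:small} for $|\gamma|\le s+J$. We may also take $k$ to be scalar.

\step{Step 1: add a weight.} Let $m_\kappa(x,\omega)=(D_\eta^\kappa F)(A(x),\Sigma_0\omega)$ for $|\kappa|\le s$. A derivative of $1/\varphi$ equals $1/\varphi$ times a polynomial in the bounded ratios $D^\nu\varphi/\varphi$. Hence the $\eta$-derivatives through order $s$ of the three factors in \eqref{eq:DF} are still bounded by $C\jb{\eta}^n$, $C\jb{\eta}^{-s-n}$, and $C\jb{\eta}^s$. This uses at most $2s+J<M$ derivatives of $\varphi$. Since $D_\eta^\kappa F(I,\eta)=0$, the proof of \eqref{eq:m} applies to each $m_\kappa$.

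Write $y=\Sigma_0^{-1}x$, and let $\cW\subset\Hs$ be the Banach space of functions with finite norm
\[
\|f\|_{\cW}=\sum_{|\alpha|,|\beta|\le s}\|y^\beta D^\alpha f\|_2.
\]
Truncation and mollification show that $C_c^\infty$ is dense in $\cW$. For $f\in C_c^\infty$, integrating \eqref{eq:leibniz} by parts in $\omega$ gives
\[
y^\beta D^\alpha\Op(m)f=\sum_{\gamma\le\alpha}\sum_{\kappa\le\beta}\binom\alpha\gamma\binom\beta\kappa i^{|\kappa|}\Op(D_x^\gamma m_\kappa)\bigl(y^{\beta-\kappa}D^{\alpha-\gamma}f\bigr).
\]
Lemma~\ref{lem:average} and density yield $\|\Op(m)f\|_{\cW}\le C\psi\|f\|_{\cW}$ on $\cW$. Choose $\psi^*$ so that $C\psi^*\le1/2$.

Given $g\in\cW$, let $f=(\Id+\Op(m))^{-1}g$ and $v=\cR f$. Then $\|f\|_{\cW}\le2\|g\|_{\cW}$, and $\cT v=g$ everywhere by \eqref{eq:TR}. The bound on the derivatives of $1/\varphi$ gives, for $|\beta|\le s$,
\[
\|D^\beta\hat v\|_2\le c\sum_{|\kappa|\le s}\|\jb{\omega}^sD^\kappa\hat f\|_2\le c\sum_{|\kappa|\le s}\|x^\kappa f\|_{\Hs}\le c\|g\|_{\cW}.
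\]
By Plancherel's theorem, $\|\jb{\cdot}^sv\|_2\le c\|g\|_{\cW}$.

\step{Step 2: sum local solutions.} Take $\chi\in C_c^\infty$ with $\sum_{z\in\mathbb Z^J}\chi(\cdot-z)=1$. The assumption on $k$ gives $\|\chi\,k(\cdot+z)\|_{\cW}\le c(1+|k(z)|)$. The constants in Step 1 are unchanged when $\Sigma$ is translated. Applying that step to $\Sigma(\cdot+z)$, translating back, and taking real parts, we obtain Borel functions $u_z$ with
\[
\cT u_z=\chi(\cdot-z)\,k,\qquad\|\jb{\cdot-z}^su_z\|_2\le c(1+|k(z)|).
\]
The derivatives of $\varphi$ through order $s$ lie in $L^2$, and $\Sigma$ and $\Sigma^{-1}$ are bounded, so $\sup_x\|\jb{\cdot-x}^sq_x\|_2<\infty$. Since $\jb{x-z}\le\sqrt2\,\jb{t-x}\jb{t-z}$, the Cauchy--Schwarz inequality gives
\[
(\cT|u_z|)(x)\le c\,\jb{x-z}^{-s}(1+|k(z)|)\le c\,\jb{x-z}^{1-s}(1+|k(x)|),
\]
where the second inequality holds because $k$ is Lipschitz. As $s-1>J$, the sum over $z$ is at most $c(1+|k(x)|)$. Set $u=\sum_zu_z$ where the series converges absolutely, and $u=0$ elsewhere. Then $\cT|u|\le c(1+|k|)$, and $\cT u=k$ everywhere by dominated convergence.
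\end{proof}

Propositions~\ref{prop:faith} and~\ref{prop:id} carry over to the second class with the same proofs, since \eqref{eq:small} also bounds the derivatives of $(\Sigma-\Sigma_0)\mu$ through order $M$.

\end{document}
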